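\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\hp}{{\widehat p}}
\newcommand{\bp}{{\bar p}}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\he}{\widehat e}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\MDD}{\mathrm{MDD}}
\newcommand{\pto}{\rightarrow^{p}}

\begin{document}
\title{The Limits of Data-Driven Sieve Selection\\ in Testing Conditional Mean Independence}
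\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The test of \citet{LZ} regresses $Y$ on $p$ basis functions of $\Z$ and applies the martingale difference divergence (MDD) to the residuals. Its theory requires a deterministic $p$, and the validity of a data-driven choice was left open. We study this question assuming that the conditions of that theory, including bounded covariates and independent errors, hold at the largest candidate dimension. We first show that generalized cross-validation and Mallows' criterion preserve the pointwise asymptotic level if and only if an explicit functional of the covariate law and the basis is finite. When it is infinite, some fixed null model, whose approximation errors can decay at any prescribed rate, is rejected with probability tending to one along a subsequence. This happens for uniform $Z$ and the sine--cosine basis, even if $X$ is independent of $Z$. We then consider all selectors that use only $(Y,\Z)$ and are bounded in probability when the regression function is a finite sum of basis functions. Let a regular sequence $b_p$ bound the MDD of normalized combinations of the basis functions of index at least $p$. The two classical criteria are valid on the resulting class of designs exactly when $\sum p^{-1/2}b_p<\infty$, whereas some such selector is valid exactly when $\sum p^{-2/3}b_p^{4/3}<\infty$. A new weighted selector attains this limit. The lower bound already holds with a binary $X$, a cosine basis and Gaussian errors.
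\end{abstract}

\section{Introduction}
Deciding whether a group of predictors can be dropped from a regression is a basic step in model building. Without a parametric model, the question is expressed by the hypothesis
\begin{equation}\label{eq:null}
H_0:\ \E[Y\mid\X,\Z]=\E[Y\mid\Z]\quad\text{almost surely.}
\end{equation}
A convenient strategy estimates the null regression by a series and looks for remaining structure in the residuals \citep{LHZ}. Recently, \citet{LZ} combined a series fit with the martingale difference divergence (MDD) of \citet{SZ} and a wild bootstrap. Their CMDD test fits only $\E[Y\mid\Z]$ and detects alternatives of order $n^{-1/2}$. It is valid both when the regression function is a combination of a fixed number $p$ of basis functions and when $p$ grows fast enough to remove the approximation bias. In both cases $p$ is deterministic. For practical use, their Remark 3.1 mentions generalized cross-validation \citep[GCV;][]{CW} and the criterion of \citet{Ma}, with the warning that these may choose too few terms. They leave a rigorous data-driven choice as an open problem.

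Earlier work on related problems gives sufficient conditions and counterexamples. In partially linear models, \citet{Ri} showed that smoothing tuned for the curve can bias the linear coefficient, while \citet{CS} gave smoothness conditions under which data-driven estimators are efficient. For a deterministic number of terms, \citet{DN} bounded the bias by a product of two approximation errors. \citet{QLC} gave sufficient conditions for cross-validated series estimators of functionals, and \citet{Ka} developed inference on a regression function that is uniform over a set of candidate dimensions. On the negative side, selection based on the outcome equation can overlook coefficients of order $n^{-1/2}$, which destroys uniform validity \citep{LP,BCH}. \citet{CR} found a similar bias for priors on the sieve dimension, and \citet{BR} showed that one curve estimate cannot serve as a plug-in for too large a class of functionals.

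This article gives necessary and sufficient conditions. We keep the assumptions and the pointwise asymptotics of \citet{LZ}, so each counterexample is a single distribution that does not vary with $n$. The test with the largest candidate dimension is always valid in our setting. Any failure is therefore caused by selection alone.

Our results go beyond the work above in three respects. First, for every covariate law and nested basis satisfying the assumptions, we show that one number $\Lambda\in(0,\infty]$ decides whether GCV and Mallows' criterion preserve the level. If $\Lambda<\infty$ they do. If $\Lambda=\infty$, the null rejection probability has upper limit one for some regression function, which can be approximable at any prescribed rate. The covariate law and basis used by \citet{LZ} to illustrate their assumptions fall in the second case.

Second, we prove a lower bound for every selector that ignores $\X$ and is bounded in probability in finite-dimensional models, and we construct a selector that attains it. Suppose that the dependence between high-order basis functions and $(\X,\Z)$ decays like $p^{-b}$, in the sense of \eqref{eq:delta} below. Then the classical criteria require $b>1/2$, and the best such selector requires $b>1/4$. Our series criteria also settle the logarithmic factors at both thresholds.

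Third, for $0<b\le1/4$ we show in a Gaussian model with a cosine basis that the usual remedy of inflating the selected dimension gains nothing in the exponent. A valid selector that ignores $\X$ cannot stay a power of $n$ below the worst-case deterministic dimension at every finite-dimensional regression function. We are not aware of earlier characterizations of these kinds.

Several tools are borrowed. The hidden perturbations are Ingster's mixtures over random signs \citep{IS}. They are assembled into one distribution by a diagonal construction, as in \citet{RB} and, for conditional independence, \citet{Su}. In finite-dimensional models we use the random-walk description of order selection \citep{Sh,Wo} and the Gaussian correlation inequality, which \citet{CD} applied to pretests.

Section~\ref{sec:prelim} fixes notation and recalls the test. Section~\ref{sec:mallows} treats the classical criteria, Section~\ref{sec:weighted} presents the new selector, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

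\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Write $\W=(\X,\Z)$. We observe $n$ independent copies of $(\W,Y)$, where
\[
Y=f(\Z)+c_n\Delta(\W)+e,\qquad \E[\Delta\mid\Z]=0,\qquad 0<\E\Delta^2<\infty .
\]
The null hypothesis is $c_n=0$. Euclidean, Hilbert and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and supremum norms. We identify a function with the vector of its sample values and multiply vectors entrywise. For such a vector, $\Pn y=n^{-1}\sum_iy_i$ and $\|y\|_n^2=n^{-1}\sum_i\|y_i\|^2$. Constants $C$ do not depend on $n$ or $p$.

Let $g_0=1,g_1,g_2,\ldots$ be bounded functions that are orthonormal under the law of $\Z$. A \emph{design} is a law of $\W$ together with such a basis. Put $\mathbf g_p=(g_0,\ldots,g_p)^\top$, $\xi_p=\sup_{\mathbf z}\|\mathbf g_p(\mathbf z)\|$ and $V_p=\operatorname{span}\{g_0,\ldots,g_p\}$. Only the spaces $V_p$ are needed to compute the tests and selectors. Define
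\[
\theta_j=\E[f(\Z)g_j(\Z)],\qquad r_p=f-\sum_{j=0}^p\theta_jg_j,\qquad a_p(f)=\inf_{v\in V_p}\|f-v\|_\infty ,
\]
so that $\|r_p\|_2\le a_p(f)$. We call $f$ \emph{finite} if it belongs to some $V_p$. Let $P_p$ be the sample projection onto $V_p$, and put $\Pi_p=I-P_p$, $\he_p=\Pi_pY$ and $\RSS_p=n\|\he_p\|_n^2$.

\subsection{Review of the CMDD Test}
Let $\Phi$ be a map into a separable Hilbert space $\mathcal H$ with $\langle\Phi(\mathbf w),\Phi(\mathbf v)\rangle=\|\mathbf w\|+\|\mathbf v\|-\|\mathbf w-\mathbf v\|$. For bounded $\W\in\R^d$ and a centered variable $U$,
\begin{equation}\label{eq:mdd}
\MDD^2(U\mid\W)=\|\E[U\Phi(\W)]\|^2=C_d\int_{\R^d}\frac{|\E[U\exp(\mathrm i\,\mathbf s^\top\W)]|^2}{\|\mathbf s\|^{d+1}}\,d\mathbf s ,
\end{equation}
with a constant $C_d>0$. This quantity vanishes exactly when $\E[U\mid\W]=0$ \citep{SZ}.

Put $t_p=\Pi_p\Phi$ and $S_p(y)=\sqrt n\,\Pn[(\Pi_py)\Phi]=\sqrt n\,\Pn[yt_p]$. By Lemma A.2 of \citet{LZ}, their statistic $T_p=n\widehat{\MDD}^2(\he_p\mid\W)$ equals
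\begin{equation}\label{eq:T}
T_p=\frac n{n-3}\Big\{\|S_p(Y)\|^2-\frac1n\sum_{i=1}^nd_i\he_{p,i}^{\,2}\Big\}.
\end{equation}
The weights $d_i$ depend only on $\W_1,\ldots,\W_n$. If $\|\W\|\le M$, then $0\le d_i\le6M$ and $n^{-1}\sum_id_i\pto\mu_D=\E\|\W_1-\W_2\|$; see the proof of their Theorem 3.2. The bootstrap statistic is \eqref{eq:T} with $Y$ replaced by $\he_p\eta^*$, where $\eta^*$ is an independent standard normal vector. Let $Q_p$ be its conditional $(1-\alpha)$ quantile, where $0<\alpha<1$.

Define $\beta_j=\E[g_j(\Z)\Phi(\W)]$, $\B v=\sum_{j\ge1}v_j\beta_j$ and $h_p=\Phi-\sum_{j=0}^p\beta_jg_j$. Let $h_\infty$ be the $L^2$ limit of $h_p$.

\begin{assumption}\label{as}
The design, the error and the largest candidate dimension $\bp=\bp_n$ satisfy:
\begin{itemize}
\item[(C1)] $\|\W\|\le M$, and $e$ is independent of $\W$ with $\E e=0$, $\sigma^2=\E e^2>0$ and $\E e^4<\infty$.
\item[(C2)] $\bp\to\infty$ and $\epsilon_n^2:=\xi_\bp^2(\bp+1)/n\to0$.
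\item[(C3)] $\E\|h_\infty(\W)\|^2>0$.
\end{itemize}
\end{assumption}

Let $\F=\{f:\sqrt n\,a_\bp(f)\to0\}$. Assumption~\ref{as} and $f\in\F$ are Conditions (B1)--(B4) of \citet{LZ}, imposed at $\bp$.

For $p\le\infty$, let $\G_p$ be centered Gaussian with covariance $\sigma^2\E[h_p\otimes h_p]$, and let $q_p$ be the $(1-\alpha)$ quantile of $\|\G_p\|^2$. By (C3) this quantile is unique, and $\|\G_p+u\|^2$ has no atoms for any $u\in\mathcal H$. Put $m_\Delta=\E[\Delta\Phi]=\E[\Delta h_\infty]\ne0$. Theorem 5.4 of \citet{LZ} states that, if $f\in\F$ and $\sqrt nc_n\to\tau$, then
\[
P(T_\bp>Q_\bp)\to\pi(\tau):=P(\|\G_\infty+\tau m_\Delta\|^2>q_\infty).
\]
In particular $\pi(0)=\alpha$.

A \emph{selector} is a statistic $\hp\in\{0,\ldots,\bp\}$. The bootstrap keeps $\hp$ fixed, so the rejection probability is
\[
\pi_n=P(T_\hp>Q_\hp).
\]
The selector is \emph{valid} on a design if $\limsup_n\pi_n\le\alpha$ under the null for every $f\in\F$ and every error law allowed by (C1).

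\section{Mallows' Criterion and Generalized Cross-Validation}\label{sec:mallows}
The two classical selectors minimize, respectively,
\[
\RSS_p+2(p+1)\hs^2\qquad\text{and}\qquad \RSS_p/\{1-(p+1)/n\}^2
\]
over $0\le p\le\bp$. For $f\in\F$, we require that $\hs^2\pto\sigma^2$ when $c_n=O(n^{-1/2})$, and that $\hs^2=O_p(1)$ when $c_n$ is bounded. The estimator $\RSS_\bp/(n-\bp-1)$ qualifies.

These criteria can ignore a long run of coefficients of order $n^{-1/2}$. The following number is the largest effect that such a run can have on the statistic:
\[
\Lambda=\sup_{v\in\Theta}\MDD\Big(\sum_{j\ge1}v_jg_j(\Z)\,\Big|\,\W\Big)=\sup_{v\in\Theta}\|\B v\|.
\]
Here $\Theta$ is the set of finitely supported sequences with $\sum_{j=1}^kv_j^2\le k$ for all $k$.

\begin{theorem}\label{thm:mallows}
Let Assumption~\ref{as} hold, and let $\hp$ be either classical selector.
\begin{enumerate}[label=(\roman*)]
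\item Suppose that $\Lambda<\infty$ and $f\in\F$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is not finite and $\sqrt nc_n\to\tau\in\R$, then $\pi_n\to\pi(\tau)$.
\item If $f$ is finite and $c_n=0$, then $\hp=O_p(1)$ and $\limsup_n\pi_n\le\alpha$.
\item If $c_n$ is bounded and $\sqrt n|c_n|\to\infty$, then $\pi_n\to1$.
\end{enumerate}
\item Suppose that $\Lambda=\infty$. For every positive sequence $(\bar a_p)$ there is an $f\in\F$, with $a_p(f)\le\bar a_p$ for all $p$, such that $\limsup_n\pi_n=1$ under the null.
\end{enumerate}
Thus each selector is valid on a design if and only if $\Lambda<\infty$.
\end{theorem}

By part (ii), no approximation rate for $f$ can compensate for an unsuitable design. To evaluate $\Lambda$, put $I_l=\{2^l,\ldots,2^{l+1}-1\}$ for $l\ge0$, and define
\begin{equation}\label{eq:delta}
\delta_p=\sup\Big\{\MDD\Big(\sum_{j\ge p}v_jg_j(\Z)\,\Big|\,\W\Big):\sum_jv_j^2\le1\Big\},\qquad p\ge1 .
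\end{equation}

\begin{proposition}\label{prop:Lambda}
Let $\W$ be bounded. Let $\Lambda_p$ be the supremum of $\|\B v\|$ over those $v\in\Theta$ that vanish for $j\le p$.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_pp^{-1/2}\delta_p<\infty$, then $\Lambda<\infty$.
\item If $\Lambda<\infty$, then every coordinate $W'$ of $\W$ satisfies
\[
\sum_{l\ge0}2^{l/2}\Big\{\sum_{j\in I_l}(\E[W'g_j(\Z)])^2\Big\}^{1/2}<\infty .
\]
\item If $\Lambda<\infty$, then $\Lambda_p\to0$. If $\Lambda=\infty$, then $\Lambda_p=\infty$ for all $p$.
\end{enumerate}
\end{proposition}

The sum in (ii) is a norm of the type introduced by \citet{Be}.

\begin{example}\label{ex:trig}
Let $Z$ be uniform on $[0,1]$, with $g_{2k-1}(z)=\sqrt2\cos(2\pi kz)$ and $g_{2k}(z)=\sqrt2\sin(2\pi kz)$. Then $\E[Zg_{2k}(Z)]=-1/(\sqrt2\pi k)$. Since $Z$ is a coordinate of $\W$, Proposition~\ref{prop:Lambda}(ii) gives $\Lambda=\infty$ for every bounded $\X$. This includes a Rademacher $X$ independent of $Z$, which is the illustration in Section 3 of \citet{LZ}. Taking $\bar a_p=\exp(-p^2)$ shows that both selectors fail at a periodic entire function $f$.
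\end{example}

\begin{example}\label{ex:cos}
Let $Z$ be uniform on $[0,1]$ and independent of a bounded $\X$, but use the cosine basis $g_j(z)=\sqrt2\cos(\pi jz)$. Then $\delta_p=O(1/p)$ by Lemma~\ref{lem:binary}, so both selectors are valid.
\end{example}

We next pass from single designs to classes of designs. A positive sequence $(b_p)$ is \emph{regular} if $b_p$ is nonincreasing and $pb_p$ is nondecreasing. A \emph{binary design} has $Z$ uniform on $[0,1]$, the cosine basis, and $X\in\{-1,1\}$ with $|\E[X\mid Z]|\le1/2$. For binary designs, (C3) holds automatically and (C2) says that $\bp\to\infty$ and $\bp^2/n\to0$.

\begin{proposition}\label{prop:class}
Let Assumption~\ref{as} hold, let $(b_p)$ be regular, and let $\hp$ be either classical selector.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_pp^{-1/2}b_p<\infty$, then $\hp$ is valid on every design with $\delta_p=O(b_p)$. Otherwise some binary design has $\delta_p=O(b_p)$ and $\Lambda=\infty$.
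\item Let $0<b<1/2$ and $\bp=\lfloor n^{\bar\kappa}\rfloor$ with $0<\bar\kappa<1/2$. There are a binary design with $\delta_p=O(p^{-b})$ and an $f\in\F$ for which $\pi_n\to1$ under the null, along the whole sequence.
\end{enumerate}
\end{proposition}

\section{A Weighted Selector}\label{sec:weighted}
Call a selector \emph{blind} if it depends only on $(Y_i,\Z_i)_{i\le n}$ and independent randomization. Information criteria and cross-validation for the regression of $Y$ on $\Z$ are blind. A blind selector allows one fit to be reused for many choices of $\X$. Call a selector \emph{parsimonious} if $\hp=O_p(1)$ under the null whenever $f$ is finite.

We now construct a selector with both properties. Let $(b_p)$ be regular with
\begin{equation}\label{eq:series}
\sum_{p\ge1}p^{-2/3}b_p^{4/3}<\infty .
\end{equation}
With $u_l=2^{l/4}b_{2^l}$, this is equivalent to $\sum_lu_l^{4/3}<\infty$. Define
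\[
\omega_j=\sum_{l:\,2^{l+1}>j}2^{-l/2}u_l^{2/3}.
\]
By Young's inequality, $\sum_j\omega_j^2=\sum_l(\sum_{i\ge0}2^{-i/2}u_{l+i}^{2/3})^2<\infty$. Regularity gives $\omega_j\ge b_1^{2/3}/j$. The selector has three steps.
\begin{enumerate}
\item Fix integers $0=k_0<k_1<\cdots$ with $\sum_{j>k_i}\omega_j^2\le8^{-i}$ for $i\ge1$. Form the groups $\mathcal J_i=\{j:k_i<j\le\min(k_{i+1},\bp)\}$.
\item With $\hs^2=\RSS_\bp/(n-\bp-1)$, compute
\[
U_i=\sum_{j\in\mathcal J_i}\omega_j\Big(\frac{\RSS_{j-1}-\RSS_j}{\hs^2}-1\Big).
\]
\item Let $\hp$ be the largest index in the last group with $U_i>2^{-i}$. If there is no such group, let $\hp=0$.
\end{enumerate}

\begin{theorem}\label{thm:weighted}
Let Assumption~\ref{as} and \eqref{eq:series} hold. The weighted selector is blind and parsimonious, and it is valid on every design with $\delta_p=O(b_p)$. On such a design, $\pi_n\to\pi(\tau)$ whenever $f\in\F$ is not finite and $\sqrt nc_n\to\tau\in\R$.
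\end{theorem}

\begin{remark}
The single choice $b_p=p^{-1/4}/\log(p+2)$ covers all designs with $\delta_p=O(p^{-b})$ for some $b>1/4$. The exponent $b$ therefore need not be known.
\end{remark}

\section{Lower Bounds for Blind Selectors}\label{sec:lower}
In this section $Z$ is uniform on $[0,1]$, the basis is the cosine basis, $e\sim N(0,1)$, and (C2) holds. The selector may use all of this information. Our main lower bound shows that \eqref{eq:series} cannot be weakened.

\begin{theorem}\label{thm:lower}
Let $(b_p)$ be regular with $\sum_pp^{-2/3}b_p^{4/3}=\infty$, and let $(\bar a_p)$ be any positive sequence. For every blind parsimonious selector there are a binary design with $\delta_p=O(b_p)$ and an $f\in\F$, with $a_p(f)\le\bar a_p$ for all $p$, such that $\limsup_n\pi_n=1$ under the null.
\end{theorem}

For regular sequences $b_p\asymp p^{-b}(\log p)^{-\gamma}$, the exact conditions for validity on all designs with $\delta_p=O(b_p)$ are thus as follows.
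\begin{center}
\begin{tabular}{ll}
\hline
GCV and Mallows' criterion & $b>1/2$, or $b=1/2$ and $\gamma>1$\\
Best blind parsimonious selector & $b>1/4$, or $b=1/4$ and $\gamma>3/4$\\
\hline
\end{tabular}
\end{center}

One might give up parsimony and multiply the selected dimension by $\log n$ or by a small power of $n$. The next theorem identifies the power that is needed.

\begin{theorem}\label{thm:poly}
Let $a>1$, $0<b\le1/4$ and $\kappa_*=1/(2a+2b)$. Let $\bp=\lfloor n^{\bar\kappa}\rfloor$ with $1/(2a)<\bar\kappa<1/2$, so that $\F$ contains every $f$ with $a_p(f)=O(p^{-a})$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\kappa<\kappa_*$. Suppose that a blind selector satisfies $P(\hp\le n^\kappa)\to1$ under the null for every finite $f$. Then there are a binary design with $\delta_p=O(p^{-b})$ and an $f$ with $a_p(f)=O(p^{-a})$ such that $\limsup_n\pi_n=1$ under the null.
\item Let $\kappa_*<\kappa\le\bar\kappa$ and $\hp=\lfloor n^\kappa\rfloor$. Then $\pi_n\to\alpha$ under the null for all such designs and functions.
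\end{enumerate}
\end{theorem}

Part (ii) is the product-bias principle of \citet{DN}. It is included to show that the exponent in part (i) is sharp.

\begin{remark}
Blindness cannot be dropped from these lower bounds, for a simple reason. Let $\hp$ be the smallest $p$ at which the decision agrees with the decision at $\bp$. This rule is valid on every design satisfying Assumption~\ref{as}. It is also parsimonious. Indeed, for finite $f$ and large fixed $K$, the expansions in the proofs of Lemmas~\ref{lem:transfer} and~\ref{lem:gci} give the joint limit $(\G_K,\G_\infty)$ for $(S_K(Y),S_\bp(Y))$. As $K\to\infty$, we have $\G_K\to\G_\infty$ in mean square and $q_K\to q_\infty$, so the limiting probability of disagreement vanishes.
\end{remark}

\section{Discussion and Conclusions}\label{sec:disc}
Under Assumption~\ref{as}, whether the dimension of the CMDD test can be chosen from the regression of $Y$ on $\Z$ depends on the design. GCV and Mallows' criterion are valid exactly when $\Lambda<\infty$. Over regular classes of designs, weighting lowers the required decay exponent from $1/2$ to $1/4$, and no blind parsimonious rule goes further.

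Our results have several limitations. The positive results are pointwise in $f$, and the negative results concern subsequences, except for Proposition~\ref{prop:class}(ii). The divergence used in Example~\ref{ex:trig} is that of a harmonic series, so the distortion there may be modest at ordinary sample sizes. We have not computed the local power at finite $f$, and we have not studied a bootstrap that repeats the selection. Heteroskedastic errors and non-nested sieves also remain open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\section{Technical Proofs}
We begin with the lemmas and then prove the results of Sections~\ref{sec:mallows}--\ref{sec:lower}. Assumption~\ref{as} holds throughout. For $k\le p\le\bp$, put
\[
R_{k,p}(y)=\sqrt n\,\|(P_p-P_k)y\|_n,\qquad \rho_p=\|t_p-t_\bp\|_n^2 .
\]
Thus $R_{k,p}(Y)^2=\RSS_k-\RSS_p$. Because the projections are nested, $\rho_p$ is nonincreasing, $\rho_0\le2M$, and $\|t_k-t_p\|_n^2=\rho_k-\rho_p$.

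Let $\widehat{\mathbf Q}=\Pn[\mathbf g_\bp\mathbf g_\bp^\top]$ and $\Omega_n=\{\|\widehat{\mathbf Q}-I\|\le1/2\}$. Since $\E\|\widehat{\mathbf Q}-I\|_F^2\le\epsilon_n^2$, we have $P(\Omega_n)\to1$. We work on $\Omega_n$, which depends only on the covariates. The symbols $\E_\W$ and $P_\W$ denote conditioning on all the covariates.

Let $\widehat g_0,\ldots,\widehat g_\bp$ be the Gram--Schmidt orthonormalization of the basis in $\|\cdot\|_n$, and put $\psi_j=\sqrt n\,\Pn[Y\widehat g_j]$. Then $\psi_j^2=\RSS_{j-1}-\RSS_j$. For fixed $j$, the coefficients of $\widehat g_j-g_j$ tend to zero in probability, so $\psi_j/\sqrt n\pto\theta_j$. We also use the bound $\operatorname{var}(e^\top Ae)\le C\|A\|_F^2$ for fixed symmetric $A$.

\subsection{Auxiliary lemmas}
\begin{lemma}\label{lem:design}
For $p\le\bp$, the following statements hold on $\Omega_n$.
\begin{enumerate}[label=(\roman*)]
\item For real or $\mathcal H$-valued $y$, we have $\frac23\|\Pn\mathbf g_py\|^2\le\|P_py\|_n^2\le2\|\Pn\mathbf g_py\|^2$.
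\item If $\E[\mathbf g_p(\Z)y(\W)]=0$, then $\E[1_{\Omega_n}\|P_py\|_n^2]\le2\xi_p^2\|y\|_2^2/n$.
\item We have $(P_p)_{ii}\le2\xi_p^2/n$ and $\max_i\|t_{p,i}\|\le C\xi_p$.
\item If $K_n\le\bp$ is deterministic and tends to infinity, then $\|t_{K_n}-h_\infty\|_n\pto0$ and $\rho_{K_n}\pto0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The leading submatrices of $\widehat{\mathbf Q}$ have eigenvalues in $[1/2,3/2]$. This gives (i) and the first bound in (iii). Part (ii) follows from (i) by computing a variance. The Cauchy--Schwarz inequality gives $\|(P_p\Phi)_i\|^2\le2Mn(P_p)_{ii}$, which completes (iii). Finally, $t_p=h_p-P_ph_p$. Hence (ii) and $\|h_p-h_\infty\|_2\to0$, applied at $K_n$ and at $\bp$, give (iv).
\end{proof}

\begin{lemma}\label{lem:noise}
The following statements hold on $\Omega_n$.
\begin{enumerate}[label=(\roman*)]
\item $\E_\W\max_{K\le p\le\bp}\|S_p(e)-S_\bp(e)\|^4\le C\rho_K^2$.
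\item $\max_{p\le\bp}\big|\|e(t_p-t_\bp)\|_n^2-\sigma^2\rho_p\big|\pto0$.
\item For $K\ge1$, $P_\W\{R_{K,p}(e)>1.1\sigma\sqrt{p-K}\text{ for some }p\in(2K,\bp]\}\le C/K$.
\item Uniformly in $p\le\bp$,
\[
T_p\ge\|S_p(Y)\|^2-C\|Y\|_n^2,\qquad Q_p\le C\xi_p^2\|\he_p-e\|_n^2+O_p(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Expanding the fourth power gives $\E_\W\|S_k(e)-S_p(e)\|^4\le3\E e^4\,|\rho_k-\rho_p|^2$. At generation $r$, divide $[0,\rho_K]$ into $2^r$ equal intervals. In each interval that contains some $\rho_p$, choose one such index $p$, and choose $\bp$ at generation zero. Link each chosen index to the one chosen in its parent interval. The largest increment of $S_p(e)$ over the links of generation $r$ has $L^4$ norm at most $C2^{r/4}(2^{-r}\rho_K)^{1/2}$. Summing over $r$ proves the claim.

(ii) By Lemma~\ref{lem:design}(iii), each centered term has conditional variance at most $C\xi_\bp^2/n$. These variances sum to at most $C\epsilon_n^2$.

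(iii) Consider the distinct values of $k'=\min(\lfloor1.1^iK\rfloor,\bp-K)$, $i\ge0$. Chebyshev's inequality bounds $P_\W\{R_{K,K+k'}(e)^2>1.1\sigma^2k'\}$ by $C/k'$. When $\bp>2K$, these bounds sum to at most $C/K$. Every integer $k\in(K,\bp-K]$ satisfies $k\le k'\le1.1k$ for some such $k'$, and $R_{K,p}(e)$ is nondecreasing in $p$.

(iv) The first bound follows from \eqref{eq:T}. Since $d_i\ge0$, Markov's inequality gives $Q_p\le C\|\he_pt_p\|_n^2$. Moreover,
\[
\|\he_pt_p\|_n\le C\xi_p\|\he_p-e\|_n+\|e(t_p-t_\bp)\|_n+\|et_\bp\|_n .
\]
Now use (ii) and $\E_\W\|et_\bp\|_n^2\le2M\sigma^2$.
\end{proof}

The next lemma links the decrease in the residual sum of squares to the change in the test statistic.

\begin{lemma}\label{lem:compare}
For $y\in\R^n$ and $p\le\bp$, put $x=(P_\bp-P_p)y$. Define $v=v(p,y)$ by $v_j=\sqrt n\,\Pn[g_jx]$ for $j\le\bp$ and $v_j=0$ otherwise. Then $v_j=0$ for $j\le p$. On $\Omega_n$, for $k>p$,
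\[
\sum_{j\le k}v_j^2\le\tfrac32R_{p,\min(k,\bp)}(y)^2,\qquad
\|S_p(y)-S_\bp(y)-\B v\|\le R_{p,\bp}(y)\,\|P_\bp h_\bp\|_n .
\]
Furthermore, $\sqrt\bp\,\|P_\bp h_\bp\|_n=O_p(\epsilon_n)$.
\end{lemma}
\begin{proof}
We have $P_px=0$ and $P_kx=(P_k-P_p)y$ for $p\le k\le\bp$. Lemma~\ref{lem:design}(i) then gives the first inequality. Substituting $\Phi=\sum_{j\le\bp}\beta_jg_j+h_\bp$ and using $x=P_\bp x$, we obtain
\[
S_p(y)-S_\bp(y)=\sqrt n\,\Pn[x\Phi]=\B v+\sqrt n\,\Pn[x\,P_\bp h_\bp].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:design}(ii) give the remaining claims.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\sqrt nc_n\to\tau\in\R$ and $\hp\pto\infty$. Then $\pi_n\to\pi(\tau)$ under either of the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $\xi_\hp\|\Pi_\hp f\|_n\pto0$ and $S_\hp(f)\pto0$.
\item $f\in\F$ and, for $y=Y$ or for $y=Y-e$, both $R_{\hp,\bp}(y)=O_p(\sqrt\bp)$ and $\B v(\hp,y)\pto0$.
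\end{enumerate}
\end{lemma}
\begin{proof}
Choose a deterministic $K_n\to\infty$ with $P(\hp\ge K_n)\to1$. Lemmas~\ref{lem:design}(iv) and~\ref{lem:noise}(i) give $\rho_\hp\pto0$ and, for both $p=\hp$ and $p=\bp$,
\begin{equation}\label{eq:score}
S_p(e)=\sqrt n\,\Pn[eh_\infty]+o_p(1),\qquad S_p(c_n\Delta)=\sqrt nc_n\Pn[\Delta t_p]\pto\tau m_\Delta .
\end{equation}
Note also that $\|P_\bp e\|_n^2=O_p(\bp/n)$.

We first show that (ii) implies (i). Lemma~\ref{lem:compare} gives $S_\hp(y)-S_\bp(y)\pto0$, so $S_\hp(f)-S_\bp(f)\pto0$ by \eqref{eq:score}. Since $\sqrt n\|\Pi_\bp f\|_n\le\sqrt n\|r_\bp\|_n\pto0$, we have $S_\bp(f)\pto0$. Moreover $R_{\hp,\bp}(y-f)=O_p(\sqrt\bp)$. Hence $\|\Pi_\hp f\|_n=O_p(\sqrt{\bp/n})$, and (i) follows from (C2).

Now assume (i), and write $\he=\he_\hp$. Since $\he-e=\Pi_\hp f+c_n\Pi_\hp\Delta-P_\hp e$, we have $\xi_\hp\|\he-e\|_n\pto0$. The last term in braces in \eqref{eq:T} therefore tends to $\sigma^2\mu_D$. By \eqref{eq:score} and the central limit theorem in $\mathcal H$,
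\[
T_\hp\rightarrow^D\|\G_\infty+\tau m_\Delta\|^2-\sigma^2\mu_D .
\]

The bootstrap score is $\sqrt n\,\Pn[\eta^*\he t_\hp]$. Its conditional $L^2$ distance from $\sqrt n\,\Pn[\eta^*eh_\infty]$ is
\[
\|\he t_\hp-eh_\infty\|_n\le C\xi_\hp\|\he-e\|_n+\|e(t_\hp-t_\bp)\|_n+\|e(t_\bp-h_\infty)\|_n .
\]
This tends to zero in probability by Lemmas~\ref{lem:noise}(ii) and~\ref{lem:design}(iv). The variable $\sqrt n\,\Pn[\eta^*eh_\infty]$ is conditionally Gaussian. Its covariance $\Pn[e^2h_\infty\otimes h_\infty]$ converges in trace norm to that of $\G_\infty$.

The bootstrap residual $\he^*=\Pi_\hp(\he\eta^*)$ satisfies
\[
\E^*\|\he^*-e\eta^*\|_n^2\le2\|\he-e\|_n^2+2\max_i(P_\hp)_{ii}\|e\|_n^2\pto0 ,
\]
where $\E^*$ averages over $\eta^*$. Also $n^{-1}\sum_id_ie_i^2\eta_i^{*2}\pto\sigma^2\mu_D$ by Chebyshev's inequality. Hence $Q_\hp\pto q_\infty-\sigma^2\mu_D$, which proves the lemma.
\end{proof}

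\begin{lemma}\label{lem:gci}
Let $c_n=0$, $f\in V_{p_0}$ and $\hs\pto\sigma$. Fix $J>p_0$ and put $\boldsymbol\psi=(\psi_j/\hs)_{p_0<j\le J}$. For $p$ in a subset of $\{p_0,\ldots,J\}$, let $E_p=E_p'\times E_p''\subset\R^{p-p_0}\times\R^{J-p}$ be closed sets whose pairwise intersections have Lebesgue measure zero. If every $E_p''$ is convex and symmetric about the origin, then
\[
\limsup_n\sum_pP(\boldsymbol\psi\in E_p,\ T_p>Q_p)\le\alpha .
\]
\end{lemma}
\begin{proof}
For fixed $p\ge p_0$, we have $\Pi_pf=0$ and $\|t_p-h_p\|_n\pto0$. The proof of Lemma~\ref{lem:transfer}, with $t_p$ and $h_p$ in place of $t_\bp$ and $h_\infty$, gives
\[
S_p(Y)=\sqrt n\,\Pn[eh_p]+o_p(1),\qquad T_p-Q_p=\|S_p(Y)\|^2-q_p+o_p(1).
\]
Also $\psi_j=\sqrt n\,\Pn[eg_j]+o_p(1)$ for $p_0<j\le J$. Thus $(\boldsymbol\psi,S_p(Y))$ converges to a jointly Gaussian pair $(N,\G_p)$, where $N$ is standard normal. Split $N=(N',N'')$ after the index $p$. Since $\E[g_jh_p]=0$ for $j\le p$, the vector $N'$ is independent of $(N'',\G_p)$.

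The Gaussian correlation inequality states that $\mu(A\cap B)\ge\mu(A)\mu(B)$ for a centered Gaussian measure $\mu$ on a Euclidean space and closed symmetric convex sets $A,B$ \citep{Ro}. Apply it to finite-dimensional projections of $\G_p$ and pass to the limit. This yields
\[
P(N''\in E_p'',\ \|\G_p\|^2\ge q_p)\le\alpha P(N''\in E_p'').
\]
By the portmanteau theorem, the upper limit in the lemma is at most $\alpha\sum_pP(N\in E_p)\le\alpha$.
\end{proof}

\begin{lemma}\label{lem:bias}
For every square-integrable $f$ and $p\le\bp$,
\begin{equation}\label{eq:bias}
\E\big[1_{\Omega_n}\|S_p(f)-\sqrt n\,\E[r_p\Phi]\|^2\big]\le C\xi_p^2\|r_p\|_2^2 .
\end{equation}
Suppose that $c_n=0$ and $\sum_p\xi_p^2\|r_p\|_2^2<\infty$. Suppose also that, along sample sizes $n_k\to\infty$ and for some numbers $K_k$,
\[
P(\hp\le K_k)\to1,\qquad \min_{p\le K_k}\sqrt{n_k}\,\|\E[r_p\Phi]\|\to\infty .
\]
Then $\pi_{n_k}\to1$.
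\end{lemma}
\begin{proof}
We have $S_p(f)=\sqrt n\,\Pn[r_p\Phi]-\sqrt n\,\Pn[(P_pr_p)\Phi]$ and $\|\Phi\|^2\le2M$. A variance calculation and Lemma~\ref{lem:design}(ii) give \eqref{eq:bias}. Sum this bound over $p$ and apply Lemma~\ref{lem:noise}(i) with $K=0$. It follows that
\[
\max_{p\le\bp}\|S_p(Y)-\sqrt n\,\E[r_p\Phi]\|=O_p(1).
\]
Next, $\xi_p\|\he_p-e\|_n\le\xi_p\|r_p\|_n+\xi_\bp\|P_\bp e\|_n$. The maximum of the right side over $p$ is $O_p(1)$ by the summability assumption. Lemma~\ref{lem:noise}(iv) now gives $T_\hp-Q_\hp\pto\infty$ along $n_k$.
\end{proof}

For the cosine basis and signs $\varsigma_j\in\{-1,1\}$, put $D_l=2^{-l/2}\sum_{j\in I_l}\varsigma_jg_j$. Call $D_l$ \emph{flat} if $\|D_l\|_\infty\le C_0\sqrt{l+1}$. We fix $C_0$ so large that, with independent uniform signs, all the $D_l$ are flat with probability at least $1/2$. This is the bound of \citet{SaZ}. To verify it, note that by Bernstein's inequality $\|D_l\|_\infty$ is at most twice the maximum over a grid of $C2^l$ points, and that $P(|D_l(z)|>x)\le2\exp(-x^2/4)$ by Hoeffding's inequality.

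\begin{lemma}\label{lem:binary}
Let $Z$ be uniform on $[0,1]$ and use the cosine basis.
\begin{enumerate}[label=(\roman*)]
\item If $\X$ is bounded and independent of $Z$, then $\delta_p=O(1/p)$.
\item Let $(b_p)$ be regular. Let $\nu_l\ge0$ satisfy $\sum_l\nu_l\sqrt{l+1}<\infty$ and $\sum_{i\ge l}\nu_i\le Cb_{2^l}$, and let all the $D_l$ be flat. For small $c>0$, the formula $\E[X\mid Z]=m(Z)$, where $m=c\sum_l\nu_lD_l$, defines a binary design with $\delta_p=O(b_p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $u\in\mathcal H$, put $\varphi_x(z)=\langle u,\Phi(x,z)\rangle$. By duality, $\delta_p$ is the supremum over $u$ of the $L^2$ distance from $\E[\varphi_\X(Z)\mid Z]$ to $V_{p-1}$.

The increments of $\Phi(x,\cdot)$ over disjoint intervals are orthogonal, and each has squared norm equal to twice the length of its interval. Bessel's inequality therefore shows that $\varphi_x$ is absolutely continuous with $\|\varphi_x'\|_2^2\le2$. After integration by parts, its distance from $V_{p-1}$ is at most $\sqrt2/(\pi p)$. Averaging over $x$ proves (i).

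For (ii), choose $c$ with $c\sum_l\nu_l\|D_l\|_\infty\le1/2$. The conditional expectation equals $\varphi_++m\varphi_-$, where $\varphi_\pm=(\varphi_1\pm\varphi_{-1})/2$ are bounded by $\sqrt{2M}$. Choose $L$ with $2^{L+1}\le p<2^{L+2}$. Truncate the cosine series of $\varphi_+$, $\varphi_-$ and $m$ to the indices below $2^L$. The truncation of $m$ is bounded by $1/2$, and the resulting approximation of $\varphi_++m\varphi_-$ belongs to $V_{p-1}$. Hence $\delta_p\le C(2^{-L}+\sum_{l\ge L}\nu_l)$. Regularity bounds this by $Cb_p$.
\end{proof}

We record two further devices. First, given a regular $(b_p)$, put $\widetilde b_p=\min(b_p,p^{-1/4})$ and
\begin{equation}\label{eq:nu}
\nu_l=\widetilde b_{2^l}-\widetilde b_{2^{l+1}} .
\end{equation}
Then $0\le\nu_l\le2^{-l/4}$ and $\sum_{i\ge l}\nu_i=\widetilde b_{2^l}$, so Lemma~\ref{lem:binary}(ii) applies.

Second, by decreasing a prescribed positive sequence $(\bar a_p)$, we may assume that it is nonincreasing and that
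\begin{equation}\label{eq:abar}
\sum_p\xi_p^2\bar a_p^2<\infty,\qquad \bar a_{\bp_n}\le1/n\quad\text{for all }n .
\end{equation}
This is possible because $\bp_n$ takes each value only finitely often. Every $f$ with $a_p(f)\le\bar a_p$ then belongs to $\F$ and satisfies the summability condition of Lemma~\ref{lem:bias}.

\subsection{Proofs for the classical criteria}
\begin{proof}[Proof of Proposition~\ref{prop:Lambda}]
(i) For $v\in\Theta$, we have $\|\B v\|\le\sum_l2^{(l+1)/2}\delta_{2^l}$. This series is finite by Cauchy condensation.

(ii) Choose a smooth, compactly supported $\chi$ that agrees with the given coordinate on the ball of radius $M$. Then $\int|\widehat\chi(\mathbf s)|^2\|\mathbf s\|^{d+1}d\mathbf s<\infty$. Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:mdd} give, for centered $U$,
\begin{equation}\label{eq:coord}
|\E[UW']|\le C\|\E[U\Phi]\| .
\end{equation}
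A finitely supported $v$ with $\sum_{j\in I_l}v_j^2\le2^{l-1}$ for all $l$ belongs to $\Theta$. Take $U=\sum_jv_jg_j$ in \eqref{eq:coord} and maximize over such $v$.

(iii) Setting the first $p$ entries of $v\in\Theta$ to zero keeps it in $\Theta$ and changes $\B v$ by at most $\sqrt{2Mp}$. This proves the second statement.

For the first, suppose that $\Lambda_p>\varepsilon>0$ for all $p$. Choose $v^{(1)},v^{(2)},\ldots\in\Theta$ with $\|\B v^{(i)}\|>\varepsilon$. Require the support of $v^{(i)}$ to begin after all the earlier supports and after $\sum_{i'<i}\|v^{(i')}\|^2$. Every signed sum of the first $k$ of these sequences lies in $\sqrt2\,\Theta$. Averaging over the signs gives $2\Lambda^2\ge k\varepsilon^2$ for all $k$, so $\Lambda=\infty$. Since $\Lambda_p$ is nonincreasing, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mallows}]
We first reduce GCV to Mallows' criterion. If $\hp$ minimizes GCV, put $\hs^2=\RSS_\hp/(n-\hp-1)$. For every $p\le\bp$,
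\[
\RSS_p\ge\RSS_\hp\Big(1-\frac{p-\hp}{n-\hp-1}\Big)^2\ge\RSS_\hp-2(p-\hp)\hs^2 .
\]
Thus $\hp$ minimizes Mallows' criterion with this $\hs^2$. Also $\RSS_\bp\le\RSS_\hp\le\{1+o(1)\}\RSS_\bp$, so $\hs^2$ has the required properties. For either selector, minimality now gives
\begin{align}
R_{\hp,k}(Y)^2&\le2\hs^2(k-\hp)&&\text{for }\hp\le k\le\bp,\label{eq:up}\\
R_{K,\hp}(Y)^2&\ge2\hs^2(\hp-K)&&\text{for }K\le\hp.\label{eq:down}
\end{align}
If $\theta_j\ne0$ and $j\ge1$, then $\psi_j^2\pto\infty$, and \eqref{eq:up} gives $P(\hp\ge j)\to1$. By \eqref{eq:up} and Lemma~\ref{lem:compare},
\begin{equation}\label{eq:key}
R_{\hp,\bp}(Y)=O_p(\sqrt\bp),\qquad \|\B v(\hp,Y)\|\le\sqrt3\,\hs\Lambda_\hp .
\end{equation}

\emph{Part (i)(a).} Infinitely many $\theta_j$ are nonzero, so $\hp\pto\infty$. Proposition~\ref{prop:Lambda}(iii) and \eqref{eq:key} verify condition (ii) of Lemma~\ref{lem:transfer}.

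\emph{Part (i)(b).} Let $p_0$ be minimal with $f\in V_{p_0}$. Then $P(\hp\ge p_0)\to1$. For $K>p_0$, we have $R_{K,p}(Y)=R_{K,p}(e)$. Lemma~\ref{lem:noise}(iii) and \eqref{eq:down} give $\limsup_nP(\hp>2K)\le C/K$.

Put $J=2K$. Let $E_p$ be the set of vectors $(x_j)_{p_0<j\le J}$ for which $p$ maximizes $\sum_{p_0<j\le k}(x_j^2-2)$ over $p_0\le k\le J$. Comparisons with $k<p$ involve only the coordinates up to $p$. Comparisons with $k>p$ require $\sum_{p<j\le k}x_j^2\le2(k-p)$, and these conditions define a symmetric convex set in the remaining coordinates. Ties have Lebesgue measure zero, and $\boldsymbol\psi\in E_\hp$ whenever $p_0\le\hp\le J$. Lemma~\ref{lem:gci} gives $\limsup_n\pi_n\le\alpha+C/K$. Now let $K\to\infty$.

\emph{Part (i)(c).} By \eqref{eq:key} and Lemmas~\ref{lem:compare} and~\ref{lem:design}(iv),
\[
S_\hp(Y)=S_\bp(Y)+O_p(1)=\sqrt nc_n\{m_\Delta+o_p(1)\}.
\]
Moreover, $\he_\hp-e=(P_\bp-P_\hp)Y+\Pi_\bp(r_\bp+c_n\Delta)-P_\bp e$. Hence $\xi_\bp^2\|\he_\hp-e\|_n^2=O_p(\epsilon_n^2+\xi_\bp^2c_n^2)=o_p(nc_n^2)$. Lemma~\ref{lem:noise}(iv) gives $\pi_n\to1$.

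\emph{Part (ii).} Assume \eqref{eq:abar}, and start with $J_0=0$ and $n_0=1$. At stage $k$, choose $K_k>\max(k,J_{k-1})$. Since $\Lambda_{2K_k}=\infty$, there is a $v^{(k)}\in(\sigma/20)\Theta$, supported in some interval $(2K_k,J_k]$, with $\|\B v^{(k)}\|\ge k$. Put $w_k=n_k^{-1/2}\sum_jv_j^{(k)}g_j$. Choose $n_k>n_{k-1}$ so large that
\[
\bp_{n_k}\ge J_k,\qquad \epsilon_{n_k}\|v^{(k)}\|\le1/k,\qquad \xi_{J_k}\|w_k\|_2\le2^{-k}\min(\bar a_{J_k},n_{k-1}^{-1/2}),
\]
and
\begin{equation}\label{eq:stage}
\big\|\sqrt{n_k}\,\E[r_p^{(k-1)}\Phi]+\B v^{(k)}\big\|\ge k\quad\text{for all }p\le2K_k .
\end{equation}
Here $r_p^{(k-1)}$ is the remainder $r_p$ of $w_1+\cdots+w_{k-1}$. Condition \eqref{eq:stage} holds for large $n_k$, because for each of the finitely many $p$ its first term is either zero or diverges in norm.

Let $f=\sum_kw_k$. Since $\|w_k\|_\infty\le\xi_{J_k}\|w_k\|_2$, we have $a_p(f)\le\sum_{k:J_k>p}\|w_k\|_\infty\le\bar a_p$ and $\sqrt{n_k}\sum_{i>k}\|w_i\|_\infty\le1$. Consequently \eqref{eq:stage} gives
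\[
\min_{p\le2K_k}\sqrt{n_k}\,\|\E[r_p\Phi]\|\ge k-\sqrt{2M}.
\]

It remains to show that $P(\hp\le2K_k)\to1$ along $n_k$. Write $K=K_k$. The earlier stages belong to $V_K$ and do not affect $R_{K,p}$. For $2K<p\le\bp$, Lemma~\ref{lem:design}(i) gives
\[
R_{K,p}(w_k)\le\sqrt2\Big(\frac{\sigma\sqrt p}{20}+\|\widehat{\mathbf Q}-I\|\,\|v^{(k)}\|\Big)\le\frac\sigma{10}\sqrt{p-K}+o_p(1),
\]
uniformly in $p$. By Lemma~\ref{lem:noise}(iii), with probability tending to one,
\[
R_{K,p}(Y)\le1.2\sigma\sqrt{p-K}+2<\sqrt2\,\hs\sqrt{p-K}\quad\text{for all }p\in(2K,\bp].
\]
In view of \eqref{eq:down}, this forces $\hp\le2K$. Lemma~\ref{lem:bias} gives $\pi_{n_k}\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
(i) Sufficiency follows from Proposition~\ref{prop:Lambda}(i) and Theorem~\ref{thm:mallows}. If the series diverges, then so does $\sum_l2^{l/2}\widetilde b_{2^l}$. With $\nu_l$ as in \eqref{eq:nu}, the latter sum is at most $C\sum_l2^{l/2}\nu_l$. In the design of Lemma~\ref{lem:binary}(ii), the coordinate $X$ therefore violates the conclusion of Proposition~\ref{prop:Lambda}(ii). Hence $\Lambda=\infty$.

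(ii) Fix $a>1/(2\bar\kappa)$ and flat $D_l$. Take $f=\sum_l2^{-la}D_l$ and the design of Lemma~\ref{lem:binary}(ii) with $\nu_l=2^{-lb}$. Then $f\in\F$ and $\sum_p\xi_p^2\|r_p\|_2^2<\infty$.

For $K=\lceil n^{1/(2a+1)}\log n\rceil$, we have $\max_{p\ge K}R_{K,p}(f)^2\le n\|r_K\|_n^2=o_p(K)$. Lemma~\ref{lem:noise}(iii) and \eqref{eq:down} give $P(\hp\le2K)\to1$. The coefficients of $f$ and $m$ have the same signs, so $\sqrt n\,\E[r_pX]\ge C^{-1}\sqrt nK^{-a-b}$ for all $p\le2K$. This diverges because $b<1/2$. Apply \eqref{eq:coord} and Lemma~\ref{lem:bias}.
\end{proof}

\subsection{Proofs for the weighted selector and the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The selector does not involve $\X$. Let $f\in\F$ and $\sqrt nc_n\to\tau$. Since $\xi_p^2\ge p+1$, (C2) implies $\bp=o(\sqrt n)$. Also $\|\he_\bp-\Pi_\bp e\|_n=O_p(n^{-1/2})$. It follows that $\hs^2-\sigma^2=O_p(n^{-1/2})$.

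Write $\psi_j=s_j+\zeta_j$, where $\zeta_j=\sqrt n\,\Pn[e\widehat g_j]$ and $s_j$ depends only on the covariates. Define
\[
A_i=\sum_{j\in\mathcal J_i}\omega_js_j^2,\qquad A_i'=\sum_{j\in\mathcal J_i}\omega_js_j\zeta_j,\qquad A_i''=\sum_{j\in\mathcal J_i}\omega_j(\zeta_j^2-\sigma^2).
\]
For $i\ge1$, the choice of $k_i$ and the orthonormality of the $\widehat g_j$ give
\begin{equation}\label{eq:mom}
\E_\W(A_i')^2\le\sigma^28^{-i/2}A_i,\qquad \E_\W(A_i'')^2\le C8^{-i}.
\end{equation}
Since $\sum_{j\in\mathcal J_i}\omega_j\le\sqrt\bp\,8^{-i/2}$, we also have
\begin{equation}\label{eq:U}
\hs^2U_i=A_i+2A_i'+A_i''+o_p(1)\,2^{-i},
\end{equation}
where the $o_p(1)$ term is uniform in $i\ge1$. Moreover, $U_i\pto\infty$ for every fixed group that contains an index with $\theta_j\ne0$.

\emph{Finite $f$ under the null.} Let $i_0$ be minimal with $f\in V_{k_{i_0}}$. Then $P(\hp\ge k_{i_0})\to1$, and $A_i=A_i'=0$ for $i\ge i_0$. For $L>i_0$, Chebyshev's inequality, \eqref{eq:mom} and \eqref{eq:U} give $\limsup_nP(\hp>k_L)\le C2^{-L}$. This proves parsimony.

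We now apply Lemma~\ref{lem:gci} with $p_0=k_{i_0}$ and $J=k_L$, viewing the $U_i$ as functions of $\boldsymbol\psi$. For $i_0\le i\le L$, define $E_{k_i}$ by the conditions $U_{i-1}\ge2^{-(i-1)}$ and $U_{i'}\le2^{-i'}$ for $i\le i'<L$. The first condition is omitted when $i=i_0$. These sets have the required product form, so $\limsup_n\pi_n\le\alpha+C2^{-L}$. Let $L\to\infty$.

\emph{Non-finite $f$.} Here $\hp\pto\infty$. Every group beyond $\hp$ has $U_i\le2^{-i}$. Using $2|A_i'|\le A_i/2+2(A_i')^2/A_i$ in \eqref{eq:U}, with the convention $0/0=0$, we obtain for these groups
\[
A_i\le O_p(1)\,2^{-i}+4(A_i')^2/A_i+2|A_i''| .
\]
By \eqref{eq:mom}, the sum of the right side over $i\ge L_n$ is $o_p(1)$ for every deterministic $L_n\to\infty$. Therefore
\[
H_n:=\sum_{\hp<j\le\bp}\omega_js_j^2\pto0 .
\]
Put $y=Y-e$. Since $\omega_j\ge b_1^{2/3}/j$, we have $R_{\hp,\bp}(y)^2=\sum_{\hp<j\le\bp}s_j^2\le C\bp H_n$. Let $\Gamma_l$ be the sum of $s_j^2$ over $\hp<j\le\bp$ with $j<2^{l+1}$. Lemma~\ref{lem:compare}, the bound $\delta_p=O(b_p)$ and the Cauchy--Schwarz inequality give
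\[
\|\B v(\hp,y)\|\le C\sum_lb_{2^l}\Gamma_l^{1/2}
\le C\Big(\sum_lu_l^{4/3}\Big)^{1/2}\Big(\sum_l2^{-l/2}u_l^{2/3}\Gamma_l\Big)^{1/2}.
\]
The last sum equals $H_n$ by the definition of $\omega_j$. Condition (ii) of Lemma~\ref{lem:transfer} thus holds, and $\pi_n\to\pi(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:poly}(i)]
One construction proves both results. It uses amplitudes $\nu_l$ for the design and bounds $\gamma_l$ on the amplitudes of $f$. Put $y_l=2^{l/4}\nu_l$.

For Theorem~\ref{thm:lower}, assume \eqref{eq:abar}, define $\nu_l$ by \eqref{eq:nu}, and put $\gamma_l=2^{-l-1}\bar a_{2^{l+1}}/(C_0\sqrt{l+1})$. With $u_l=2^{l/4}b_{2^l}$, we have $\min(u_l,1)=\sum_{i\ge0}2^{-i/4}y_{l+i}$. Since $\sum_lu_l^{4/3}=\infty$, Young's inequality shows that $\sum_ly_l^{4/3}=\infty$.

For Theorem~\ref{thm:poly}(i), put $\nu_l=2^{-lb}$ and $\gamma_l=2^{-la}/\sqrt{l+1}$. In this case $y_l\ge1$.

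\emph{Step 1: the choices at one stage.} Start with $f^{(0)}=0$ and $n_0=1$. Given a finite $f^{(k-1)}$, we choose $n_k>n_{k-1}$, a number $K_k$, a finite set $\mathcal L_k$ and numbers $x_l\ge0$. The blocks $I_l$, $l\in\mathcal L_k$, must lie beyond $K_k$ and beyond all the blocks used earlier. Put
\[
w=n_k^{-1/2}\sum_{l\in\mathcal L_k}x_l2^{l/4}D_l ,
\]
with the signs still free. We require, for every choice of signs:
\begin{enumerate}[label=(\alph*)]
\item $P(\hp>K_k)\le1/k$ under $f^{(k-1)}$ at sample size $n_k$;
\item $\sum_{l\in\mathcal L_k}x_l^4\le1/k$ and $\sum_{l\in\mathcal L_k}x_ly_l\ge\sqrt k$;
\item $n_k^{-1/2}x_l2^{l/4}\le\gamma_l$ for $l\in\mathcal L_k$;
\item $\|w\|_\infty\le1$, $n_k\|w\|_\infty^2\|w\|_2^2\le1/k$ and $\|w\|_2\le2^{-k}n_{k-1}^{-1/2}$.
\end{enumerate}
Let $J$ be the largest index in the chosen blocks. Under (b), we have $n_k\|w\|_2^2\le C\sqrt J$ and $\|w\|_\infty^2\le CJ\|w\|_2^2$. Thus (d) holds as soon as $J^2/n_k$ is small enough.

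For Theorem~\ref{thm:lower}, parsimony provides a $K_k$ for which (a) holds at all large sample sizes. Choose $\mathcal L_k$ with $\Sigma:=\sum_{l\in\mathcal L_k}y_l^{4/3}\ge k$, and put $x_l=y_l^{1/3}\Sigma^{-1/2}$. The two sums in (b) are then $\Sigma^{-1}$ and $\Sigma^{1/2}$. Conditions (c) and (d) hold for large $n_k$.

For Theorem~\ref{thm:poly}(i), put $K_k=n_k^\kappa$. Let $\mathcal L_k$ index the first $k$ blocks lying entirely beyond $K_k$, and put $x_l=k^{-1/2}/y_l$. Then (b) holds. For fixed $k$, the relevant $2^l$ and $J$ are of order $n_k^\kappa$. The left side of (c) is at most $n_k^{-1/2}2^{lb}$. Since $\kappa(a+b)<1/2$ and $\kappa<1/2$, conditions (a), (c) and (d) hold for large $n_k$.

\emph{Step 2: the signs.} Write $n=n_k$. Compare the law of $(Y_i,Z_i)_{i\le n}$ under $f^{(k-1)}$ with its average under $f^{(k-1)}+w$ over uniform signs. Let $w'$ be an independent copy of $w$. Because the errors are standard normal, the chi-square divergence of the mixture satisfies
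\[
1+\chi^2=\E_{w,w'}\Big\{\int_0^1\exp(ww')\,dz\Big\}^n .
\]
Use $\exp(x)\le1+x+x^2$ for $|x|\le1$, together with (d) and (b). This gives
\[
1+\chi^2\le\exp(1/k)\prod_{l\in\mathcal L_k}\big\{\cosh(x_l^22^{-l/2})\big\}^{2^l}\le\exp\{3/(2k)\}.
\]
The total variation distance is therefore at most $Ck^{-1/2}$. Since the selector is blind, (a) shows that the average over the signs of $P(\hp>K_k)$ is at most $Ck^{-1/2}$. At least half of the sign patterns make all the chosen blocks flat. One of these patterns has $P(\hp>K_k)\le2Ck^{-1/2}$. Fix it, call the resulting perturbation $w_k$, and put $f^{(k)}=f^{(k-1)}+w_k$.

\emph{Step 3: the fixed null model.} Let $f=\sum_kw_k$. By (c) and flatness,
\[
a_p(f)\le C_0\sum_{l:\,2^{l+1}>p}\gamma_l\sqrt{l+1}.
\]
This is at most $\bar a_p$ in the first case and is $O(p^{-a})$ in the second. In both cases $f\in\F$ and $\sum_p\xi_p^2\|r_p\|_2^2<\infty$. By (d), $\sqrt{n_k}\|f-f^{(k)}\|_2\le2^{-k}$. Pinsker's inequality then shows that $P(\hp\le K_k)\to1$ along $n_k$ under $f$. By blindness, this holds for every conditional law of $X$ given $Z$.

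Choose flat signs on the unused blocks, and take the binary design of Lemma~\ref{lem:binary}(ii). Every nonzero coefficient of $f$ has a nonnegative product with the corresponding coefficient of $m$. Hence, for all $p\le K_k$,
\[
\sqrt{n_k}\,\E[r_p(Z)X]\ge\sqrt{n_k}\,\E[w_k(Z)m(Z)]=c\sum_{l\in\mathcal L_k}x_ly_l\ge c\sqrt k .
\]
By \eqref{eq:coord} and Lemma~\ref{lem:bias}, $\pi_{n_k}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(ii)]
For $p=\lfloor n^\kappa\rfloor$, we have $\xi_p\|r_p\|_2=O(p^{1/2-a})\to0$ and
\[
\sqrt n\,\|\E[r_p\Phi]\|\le\sqrt n\,\delta_{p+1}\|r_p\|_2=O(\sqrt n\,p^{-a-b})\to0 .
\]
Together with \eqref{eq:bias}, these bounds verify condition (i) of Lemma~\ref{lem:transfer}.
\end{proof}

\end{document}
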